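# State Estimation with Byzantine Sensors: Exact, Dimension-Free Limits of Security and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state in $\mathbb R^d$ is observed in isotropic Gaussian noise by $m$ identical sensors. A fraction $a$ of them, selected independently of the noise, report arbitrary values. We measure an estimator by the exponential rate, in $m$, of the probability that its Euclidean error reaches a given radius. This rate is its security under the worst attack, and its efficiency under no attack.

For $d=o(m)$ we find the maximal security exactly, and it does not depend on $d$. We then show that, at equal confidence, security costs no efficiency. For every $a<1/2$ and $r>0$, one estimator attains both the smallest possible radius under attack and the radius of the sample mean without attack, each with failure probability $e^{-mr+o(m)}$. At equal radius, the two maximal exponents are attained together when $a$ is below an explicit threshold, which tends to $1/2$ as the radius grows.

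The results also hold in Huber's contamination model, where they extend his scalar minimax theorem to vectors at the level of exponents. The estimator takes exponential time.

**Index Terms:** Secure estimation, Byzantine attacks, efficiency, error exponents, robust mean estimation, fundamental limits.

## I. Introduction

*Background and Motivations:* A fusion center that guards against forged data must also work well when no data are forged. Ren, Yan and Mo [1] quantified this tension for a binary state. They found all achievable pairs of error exponents with and without an attacker, and showed that for Gaussian sensors both can be maximal.

For a vector state, even the best exponent under attack is hard to find. Converse bounds compare two states, but a set of diameter $2\delta$ need not fit in a ball of radius $\delta$. An estimator assembled from pairwise tests therefore loses Jung's factor $\sqrt{2d/(d+1)}$ in its guarantee. To remove this factor, one must handle reports that fit many states at once. To retain efficiency, one must also allow some of those states to explain the reports by an attack and others by noise alone.

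*Our Work and its Contributions:* We consider identical isotropic Gaussian sensors, a compromised set independent of the noise, and $d=o(m)$.

1. We determine the maximal security at every radius and attack fraction. It equals the scalar value (Theorems 1 and 4).
2. At every confidence exponent, the optimal radii with and without attack are attained together (Corollary 1). At a common radius, the optimal exponents are attained together in an explicit range of attack fractions (Corollary 2).
3. The main tool is Theorem 2. It says that excluding one of many states on a sphere, placed around its center, is no harder than testing two antipodal states. It also gives a finite-sample bound (Theorem 3).

*Related Literature:* The notions of security and efficiency come from [1]. Ren, Mo, Chen and Johansson [2] studied vector states with a fixed number of scalar sensors and a growing horizon. Their optimal estimator is a Chebyshev center, and its exponent is given implicitly. Their Remark 3 leaves open how to balance different numbers of attackers.

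Huber solved robust testing [3] and scalar interval estimation [4] exactly. The clipping equation and least favorable densities used below are his. For vector means, optimal rates are known up to constants [5], [6], including near the breakdown point [7]. Adaptation to an unknown corruption level is also known up to constants [8]. When only a covariance bound is assumed and corruption is adaptive, Jung's factor is unavoidable [9]. We know of no published determination of the exact Gaussian exponent for $d\ge2$ with a fixed number of measurements per sensor.

Minimum-disparity estimators combine robustness with efficiency in the sense of asymptotic variance [10], [11], which is a weaker requirement than ours. Building estimators from tests goes back to Le Cam and Birgé [12]. Our reduction to a few points is Maurey's sampling argument, familiar from core sets [13]. In the limit of zero exponent and small radius, Theorem 2 corresponds to Linhart's theorem that a segment has the least mean width for a given circumradius [14].

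*Organization:* Section II gives the model and Section III some Gaussian estimates. Section IV states the main results, Section V extensions, and Section VI numerical values. Section VII concludes. The longer proofs are in the appendices.

*Notations:* $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Inside expectations, $t$ and $s$ are standard normal scalars and $\xi\sim N(0,I_d)$. We write $z_\pm=\max(\pm z,0)$ and $[t]_u=\max(-u,\min(t,u))$. The divergence between Bernoulli laws is $D(a\|\varepsilon)$.

## II. Problem Formulation

A benign sensor $i\in\{1,\dots,m\}$ reports
$$y_i=x+\xi_i,$$
where $x\in\mathbb R^d$ is unknown and the $\xi_i$ are independent $N(0,I_d)$. An estimator, possibly randomized, maps the reports to $\hat x\in\mathbb R^d$.

**Remark 1.** This covers $k$ independent measurements per sensor: average them and multiply all radii by $\sqrt k$. The deviations from the average are independent of it and have a law free of $x$. An attacker can simulate them, so the converse results also apply to estimators that use the raw data.

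### A. Attack Model

**Assumption 1 (Sparse attack).** A set of at most $n$ sensors is compromised. It is chosen independently of the noise and is unknown to the estimator.

**Assumption 2 (Knowledge).** The compromised reports may depend arbitrarily on $x$, the estimator and all measurements.

The attacks in Theorem 1 do not use the benign measurements.

### B. Asymptotic Estimation Performance

Let $e_m(n,\delta)$ be the supremum of $\mathbb P(|\hat x-x|\ge\delta)$ over states and attacks. For a sequence $f$ of estimators, with $d$ allowed to depend on $m$, define the efficiency and the security by
$$\mathcal E(f,\delta)=\liminf_{m\to\infty}\frac{-\log e_m(0,\delta)}m,\qquad 
\mathcal S(f,a,\delta)=\liminf_{m\to\infty}\frac{-\log e_m(\lfloor am\rfloor,\delta)}m .$$

### C. Problems of Interest

We ask for the largest possible security, and for the efficiency that can accompany it.

## III. Preliminary: Gaussian Estimates

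Let $G(b)=\mathbb E(t-b)_+=\varphi(b)-b\bar\Phi(b)$. The standard bound $\bar\Phi(b)>b\varphi(b)/(1+b^2)$ shows that $b\bar\Phi(b)/\varphi(b)$ increases on $(0,\infty)$. This ratio passes $1/2$ at $b\approx0.612$ and $2/3$ at $b\approx1.036$. Since $(bG)'=\varphi-2b\bar\Phi$ and $(b^2G)'=b(2\varphi-3b\bar\Phi)$,
$$bG(b)\text{ decreases on }[0.7,\infty),\qquad \sup_{b>0}b^2G(b)=0.083\ldots<\gamma:=0.084. \tag{1}$$

For jointly Gaussian $t,s$ and $b,b'\ge0$, Šidák's inequality [15] states that $\mathbb P(|t|<b,|s|<b')\ge\mathbb P(|t|<b)\mathbb P(|s|<b')$. The symmetry $(t,s)\mapsto(-t,-s)$ then gives
$$\mathbb P(|t|<b,\ s<b')\ge(2\Phi(b)-1)\Phi(b').$$
Integrating over level sets, and using the concavity of $2\Phi-1$ on $[0,\infty)$, we get
$$\mathbb E\min\{(1-|t|/b)_+,\,(1-s)_+\}\ge c\min(b,1),\qquad c:=\int_0^1(2\Phi-1)\Phi>0.272. \tag{2}$$
The value $c=0.2723\ldots$ follows from the antiderivatives $y\Phi+\varphi$ of $\Phi$ and $y\Phi^2+2\varphi\Phi-\Phi(\sqrt2y)/\sqrt\pi$ of $\Phi^2$.

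## IV. Main Results

### A. Technical Preliminaries

For a radius $\delta>0$ and a clipping level $u>0$, put
$$P_\pm=e^{\delta^2/2\mp\delta u}\,\Phi(\pm\delta-u).$$
Define $\kappa$, $a$, $\varepsilon$, $H$ and $C$ by
$$e^{\delta\kappa}=\mathbb E e^{\delta(|t|-u)_+}=2\Phi(u)-1+2P_+,$$
$$a=(P_+-P_-)e^{-\delta\kappa},\qquad \frac{\varepsilon}{1-\varepsilon}=(P_+-P_-)e^{-\delta^2/2-\delta u},$$
$$H=\frac{\delta^2}2-\delta\kappa-\log(1-\varepsilon),\qquad C=H-D(a\|\varepsilon).$$
These definitions give
$$(1-\varepsilon)e^{\delta\kappa-\delta^2/2}=e^{-H},\qquad \varepsilon e^{\delta u}=ae^{-H},\qquad \mathbb Ee^{\delta(t-[t]_u-\kappa)}=1-a. \tag{3}$$

**Lemma 1.** As $u$ runs from $0$ to $\infty$, both $a$ and $\varepsilon$ decrease strictly from $a^*(\delta)=1-1/(2\Phi(\delta))$ to $0$. Moreover, $C\le H\le\delta^2\min(1,u)^2/2$.

Thus each $a\in(0,a^*(\delta))$ determines values $u(a,\delta)$ and $C(a,\delta)$, continuous in $(a,\delta)$. Likewise each $\varepsilon\in(0,a^*(\delta))$ determines $H(\varepsilon,\delta)$. We set both exponents to zero at fractions $a^*(\delta)$ and above.

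### B. Fundamental Limits

**Theorem 1.** In any dimension, for every $\delta>0$ and $a\in(0,1)$, every sequence of estimators satisfies
$$\mathcal E(f,\delta)\le\delta^2/2,\qquad \mathcal S(f,a,\delta)\le C(a,\delta).$$

Lemma 1 and Theorem 1 are proved in Appendix A.

### C. Achievability

Fix $\delta,u>0$ and a second radius
$$0<\delta_0\le\delta\min(1,u).$$
Put $\delta_1=\delta$ and $K=\delta/\delta_0$. We give each candidate state a label $\ell\in\{0,1\}$. Label 0 means that the reports are explained by noise alone, and label 1 permits an attack. For a finite set $\Theta$ of labelled states, let
$$\lambda(\Theta)=\min_{x_0\in\mathbb R^d}\ \max_{(\theta,\ell)\in\Theta}|\theta-x_0|/\delta_\ell .$$

**Definition 1.** A *test* is a $2\delta$-Lipschitz function $\chi:\mathbb R^d\to\mathbb R$.

- It is *valid for label 0* if $\mathbb Ee^{-\chi(\xi)}\le e^{-\delta_0^2/2}$.
- It is *valid for label 1* if $(1-\varepsilon)\mathbb Ee^{-\chi(\xi)}+\varepsilon\sup e^{-\chi}\le e^{-H}$.

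**Theorem 2.** If $\lambda(\Theta)\ge1$, there are a nonempty subset $\{(\theta_i,\ell_i)\}$ of $\Theta$, weights $\beta_i>0$, and tests $\chi_i$ valid for $\ell_i$, such that
$$\sum_i\beta_i\chi_i(y-\theta_i)\le0\qquad\text{for all }y\in\mathbb R^d. \tag{4}$$
If $\Theta$ has two elements, both are used, and $\chi_1$ is a nondecreasing function of $\langle\theta_1-\theta_2,\cdot\rangle$.

The proof is in Appendices B and C. By (4), whatever the reports are, some $\chi_i$ has a nonpositive average on the residuals from $\theta_i$. Validity makes this unlikely when $\theta_i$ is the true state.

**Algorithm 1** (with accuracy parameter $0<\eta\le0.4$).

1. Let $h=\eta\delta_0/4$ and $L=\lceil1/\eta\rceil+1$. Take an $h$-net of the ball of radius $4\delta$ about $0$ that contains $0$ and has at most $(33K/\eta)^d$ points.
2. Apply Theorem 2 to every set of at most $L$ labelled net points with $\lambda\ge1$. Let $\mathcal G_\ell$ collect the resulting tests for label $\ell$.
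3. Call $(\theta,\ell)\in\mathbb R^d\times\{0,1\}$ *plausible* if $\frac1m\sum_j\chi(y_j-\theta)>2\delta h$ for every $\chi\in\mathcal G_\ell$.
4. Output a point within distance less than $(1+\eta)\delta_\ell$ of every plausible $(\theta,\ell)$.

**Theorem 3.** The point in Step 4 always exists. Let
$$\Delta=\frac{m\eta\delta^2}2+\frac{2d}\eta\log\frac{132K}\eta .$$
For all $m$, $d$ and $0\le n<m$, Algorithm 1 satisfies
$$e_m(0,(1+\eta)\delta_0)\le e^{-m\delta_0^2/2+\Delta},\qquad e_m(n,(1+\eta)\delta)\le e^{-m[H-D(n/m\|\varepsilon)]+\Delta}.$$

**Theorem 4.** Let $d=o(m)$, $0<a<a^*(\delta)$, and $0<\delta_0\le\delta\min(1,u(a,\delta))$. There is a sequence of estimators, depending on $(a,\delta,\delta_0)$, with
$$\mathcal S(f,a,\delta)=C(a,\delta)\qquad\text{and}\qquad\mathcal E(f,\delta_0)=\delta_0^2/2 .$$

Both theorems are proved in Appendix D. In particular, $C(a,\delta)$ is the maximal security whenever $d=o(m)$.

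### D. Special Cases: Equal Confidence and Equal Radius

**Corollary 1.** Let $d=o(m)$, $0<a<1/2$ and $r>0$. Put $\delta_r=\min\{\delta:C(a,\delta)\ge r\}$. One sequence of estimators has
$$\mathcal S(f,a,\delta_r)=r\qquad\text{and}\qquad\mathcal E(f,\sqrt{2r})=r .$$
No estimator attains either exponent at a smaller radius, even if the other requirement is dropped.

*Proof.* Theorem 1 and Lemma 1 give $0\le C\le\delta^2u^2/2$, so $C(a,\cdot)$ is continuous also where $a=a^*(\delta)$. It is unbounded, by Theorems 1 and 3 and (5) below. Hence $\delta_r$ exists and $C(a,\delta_r)=r$. Lemma 1 gives $\sqrt{2r}\le\delta_r\min(1,u)$, so Theorem 4 applies. Minimality is Theorem 1. ∎

**Corollary 2.** If $d=o(m)$ and $u(a,\delta)\ge1$, one sequence of estimators has both the maximal security $C(a,\delta)$ and the maximal efficiency $\delta^2/2$ at radius $\delta$.

The condition says that $a$ is at most its value at $u=1$. That value tends to $1/2$ as $\delta\to\infty$.

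## V. Extension

### A. Randomly Compromised Sensors

In Huber's model, each sensor is compromised with probability $\varepsilon$, independently of the other sensors and of the noise.

**Theorem 5.** In this model, Theorems 1 and 4 and Corollary 2 hold with $H(\varepsilon,\delta)$ in place of $C(a,\delta)$ and with $u$ determined by $\varepsilon$. So does Corollary 1, whenever $H(\varepsilon,\delta)\ge r$ for some $\delta$.

The proof is included in Appendices A and D. The converse uses only independent, identically distributed outliers.

### B. Unknown Number of Compromised Sensors

Take $u=\delta/2$ and let $\delta\to\infty$. Then $P_+\to1$ and $P_-\to0$, so $H=\delta^2/2+O(1)$ and $\log(1/\varepsilon)=\delta^2+O(1)$. Uniformly in $n/m$,
$$H-D(n/m\|\varepsilon)=(1-2n/m)\,\delta^2/2+O(1). \tag{5}$$
This gives a statement in the long-horizon regime of [1], [2].

**Corollary 3.** Fix $m$, $d$ and a radius $\varrho$, and let each sensor take $k\to\infty$ measurements. One estimator, which does not use $n$, has error exponent $(m-2n)\varrho^2/2$ in $k$ for every $0\le n<m/2$. Each of these exponents is optimal.

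*Proof.* Use Remark 1 and Theorem 3 with $\eta=k^{-1/2}$, $\delta_0=\delta=\sqrt k\varrho/(1+\eta)$ and $u=\delta/2$. Then $\Delta=o(k)$, and (5) gives the exponent.

For optimality, apply the flipping attack of [1] to two states at distance $2\varrho$. Only $m-2n$ sensors remain informative, so the error probability is at least $\bar\Phi(\varrho\sqrt{(m-2n)k})$. ∎

### C. Selection of Sensors After Observation

The independence in Assumption 1 cannot be dropped.

**Proposition 1.** Suppose the attacker selects its sensors after seeing the measurements. For small $\delta$ and $a=0.95\,\delta/\sqrt{2\pi}$, the maximal security is positive for $d=1$ and zero for $d=2$.

*Proof.* For $d=1$, the median has positive security because $a<\Phi(\delta)-1/2$.

For $d=2$, take states $\delta v_i$ with three unit vectors $v_i$ at mutual angle $120^\circ$. Normalize the pointwise median of the three measurement densities. With $t_i=\langle v_i,\xi\rangle$, we have $\mathbb E\operatorname{med}(t_1,t_2,t_3)=0$. A first-order expansion in $L^1$ therefore shows that the total variation distance from this density to each of the three is
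$$\frac\delta2\,\mathbb E|t_1-\operatorname{med}(t_1,t_2,t_3)|+o(\delta)=\frac\delta4\,\mathbb E|t_1-t_2|+o(\delta)=\frac{\sqrt3}2\frac\delta{\sqrt{2\pi}}+o(\delta)<a .$$
By maximal coupling, the attacker can produce this same report law from each state, staying within its budget with probability tending to one. Every estimate is at distance at least $\delta$ from one of the three states. ∎

## VI. Numerical Examples

The table evaluates the formulas at $u=1$. The columns $a$ and $\varepsilon$ are therefore the largest fractions covered by Corollary 2 in the two attack models.

| $\delta$ | Efficiency | $a$ | $C(a,\delta)$ | $\varepsilon$ | $H(\varepsilon,\delta)$ |
|---|---|---|---|---|---|
| 1 | 0.5 | 0.156 | 0.195 | 0.0430 | 0.290 |
| 2 | 2.0 | 0.325 | 0.385 | 0.0139 | 1.153 |
| 3 | 4.5 | 0.458 | 0.181 | 0.0024 | 2.257 |

For example, at radius 2, optimal protection against 32% of the sensors leaves the attack-free exponent equal to that of the sample mean, for any $d=o(m)$.

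## VII. Conclusion and Future Work

For identical isotropic Gaussian sensors and $d=o(m)$, the two-state bound on security is exact. At equal confidence it is always compatible with the accuracy of the sample mean. At equal radius we proved compatibility only for $u\ge1$, and the case $u<1$ is not settled here. Other open questions are a polynomial-time estimator with the same exponents, and sensors with different measurement matrices.

## Appendix A: The Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We have $\partial_uP_\pm=\mp\delta P_\pm-\varphi(u)$. Hence $\partial_ua$ has the sign of $-(P_++P_-)(2\Phi(u)-1)-4P_+P_-$, which is negative. Also
$$\frac\varepsilon{1-\varepsilon}=\int\varphi(t-\delta)\big(e^{-2\delta(t+u)}-1\big)_+dt$$
decreases strictly in $u$. The limits at $0$ and $\infty$ follow from the definitions.

The last identity shows that Huber's functions
$$Q_\pm(t)=(1-\varepsilon)\varphi(t\mp\delta)\max\{1,e^{2\delta(\mp t-u)}\}$$
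are probability densities. So is the even function $R(t)=\varphi(t)e^{\delta((|t|-u)_+-\kappa)}$, and
$$R(t)=e^{H\mp\delta[t]_u}\,Q_\pm(t). \tag{6}$$
Thus $e^H=\int R\cosh(\delta[t]_u)\le e^{\delta^2u^2/2}$.

Next, (3) gives
$$e^{-H}=(1-\varepsilon)\mathbb Ee^{-\delta[t+\delta]_u}+\varepsilon e^{\delta u}\ge\mathbb Ee^{-\delta[t+\delta]_u}=e^{-\delta^2/2}\,\mathbb Ee^{\delta(t-[t]_u)}.$$
By Jensen's inequality the last expectation is at least 1, so $H\le\delta^2/2$. Finally, $C\le H$ by definition. ∎

*Proof of Theorem 1.* Consider the states $\pm\delta e_1$. Every estimate is at distance at least $\delta$ from one of them. Coordinates other than the first have the same law under both states and act only as randomization. Without an attack, the Neyman–Pearson lemma gives $e_m(0,\delta)\ge\bar\Phi(\delta\sqrt m)$, which proves the first bound.

Let $a<a^*(\delta)$ and $u=u(a,\delta)$. Write $Q_\pm=(1-\varepsilon)\varphi(\cdot\mp\delta)+\varepsilon J_\pm$, where the density $J_\pm$ is supported on $\{\pm t<-u\}$. Give a report $t$ the mark $\pm$ with probability $\varepsilon J_\pm(t)/Q_\pm(t)$. Under $R$, the two marks are mutually exclusive, and each has probability $a$ by (3) and (6).

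Let $\mathcal A$ be the event that both mark counts lie in $[am-m^{2/3},am]$ and $|\sum_j[t_j]_u|\le m^{2/3}$. The two counts have correlation $-a/(1-a)>-1$. By the central limit theorem, $R^m(\mathcal A)$ stays bounded away from zero.

Hence, for one of the two signs, $\mathcal A\cap\{|\hat x\mp\delta e_1|\ge\delta\}$ has $R^m$-probability bounded away from zero. By (6), its $Q_\pm^m$-probability is at least $e^{-mH-o(m)}$. This proves the converse in Theorem 5.

Under $Q_\pm^m$, condition on the set of reports marked $\pm$. The other reports are benign, and the marked ones are independent draws from $J_\pm$. When there are at most $am$ marks, this is an admissible attack. The mark count is binomial with parameter $\varepsilon$, so the same probability is at most
$$e^{-mD(a\|\varepsilon)+o(m)}\,e_m(\lfloor am\rfloor,\delta).$$
Therefore $\mathcal S\le C$. For $a\ge a^*(\delta)$, use monotonicity of the security in $a$ and let $u\to0$. ∎

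## Appendix B: The Proof of Theorem 2

Put $\tau=u+\kappa$ and $\omega=\tau/u>1$. For $z\in\mathbb R$, let
$$b=u+|z+\kappa|,\qquad \sigma=\begin{cases}\tau/b,&z\ge-2\kappa,\\ 1,&z<-2\kappa,\end{cases}$$
and define
$$A_z(t)=\omega\max(t-\kappa-z,-u)-\sigma t,\qquad B_z(s)=(1-\sigma)s-Kz .$$
For a family of random variables $X_z$, write
$$\mathcal J(X)=\delta^2\int_{\mathbb R}e^{\delta z}\,\mathbb E(X_z)_+\,dz .$$
This functional is subadditive and positively homogeneous, and $\mathcal J(-z)=1$. If a convex, piecewise linear, nonincreasing function $F$ changes sign at $Z$, integration by parts gives
$$\delta^2\int e^{\delta z}F(z)_+\,dz=\delta\int_{-\infty}^Ze^{\delta z}(-F'(z))\,dz. \tag{7}$$

**Lemma 2.** $\mathcal J(A(t))=\omega(1-a)$.

*Proof.* For $z\ge-\kappa$ we have $b=\tau+z$ and
$$A_z(t)=\max\{(\omega-\sigma)(t-b),\,-\sigma(t+b)\}. \tag{8}$$
This is nonpositive for $|t|\le b$ and nonnegative otherwise. For $z<-\kappa$, the minimum of $A_z$ is $A_z(-b)=\sigma b-\tau\ge0$.

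So $A_z(t)$ and $A_z(-t)$ never have opposite signs, and replacing $A_z$ by its even part does not change $\mathcal J$. The even part vanishes at $Z=(|t|-u)_+-\kappa$. By (7) and (3),
$$\mathcal J(A(t))=\omega\,\mathbb Ee^{\delta\min(Z,\,t+u-\kappa)}=\omega\,\mathbb Ee^{\delta(t-[t]_u-\kappa)}=\omega(1-a).\qquad∎$$

Lemma 2 suffices when all labels are 1. Mixed labels need the following inequality, proved in Appendix C.

**Lemma 3.** If $t,s$ are jointly Gaussian with correlation $-\rho$, where $0<\rho\le1$, then
$$\mathcal J(A(t)+\rho B(s))\le\mathcal J(A(t))+\rho K .$$

*Proof of Theorem 2.*

**Part I: Geometry.** Let $x_0$ attain $\lambda=\lambda(\Theta)$. The states attaining the maximum have the form $x_0+\lambda\delta_\ell v$ with $|v|=1$. Zero lies in the convex hull of these directions, since otherwise moving $x_0$ would decrease the maximum. Retaining a subset, we obtain positive weights with
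$$\sum_iw_iv_i+\sum_jw_jv_j=0 .$$
In this proof, $i$ indexes label 1 and $j$ indexes label 0.

For $y\in\mathbb R^d$, put $t_i=\langle v_i,y\rangle$, $s_j=\langle v_j,y\rangle$, and
$$\Gamma_z(y)=\sum_i\omega w_i\max(t_i-\kappa-z,-u)+\sum_jw_j(s_j-Kz).$$
As a function of $z$, this is convex and nonincreasing, and it has a unique zero $Z(y)$. Since $K\ge1$, the function $Z$ is 1-Lipschitz.

Define
$$\psi_i=\delta\max(t_i-\kappa-Z,-u),\qquad \psi_j=\delta_0s_j-\delta Z,\qquad \beta_i=\omega w_i,\qquad \beta_j=Kw_j .$$
These functions are $2\delta$-Lipschitz, and their $\beta$-weighted sum is $\delta\Gamma_Z=0$.

**Part II: The Gaussian inequality.** Evaluate everything at $y=\xi$, and set
$$p_i=\mathbb Ee^{\delta\min(Z,\,t_i+u-\kappa)},\qquad p_0=\mathbb Ee^{\delta Z}.$$
By (7), $\mathcal J(\Gamma)=\sum_i\beta_ip_i+\sum_j\beta_jp_0$. We claim that
$$\sum_i\beta_i(p_i+a-1)+\sum_j\beta_j(p_0-1)\le0. \tag{9}$$

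Write $\sum_jw_jv_j=\alpha v_0$, where $|v_0|=1$ and $0\le\alpha\le W:=\sum_jw_j$. Put $s=\langle v_0,\xi\rangle$ and $\rho_i=(-\langle v_i,v_0\rangle)_+$. The balance of the directions gives
$$\sum_iw_it_i=-\alpha s,\qquad \alpha\le\sum_iw_i\rho_i .$$
Choose $\vartheta\in[0,1]$ with $\alpha=\vartheta\sum_iw_i\rho_i$. Then
$$\Gamma_z=\sum_iw_i\Big[(1-\vartheta)A_z(t_i)+\vartheta\big(A_z(t_i)+\rho_iB_z(s)\big)\Big]-(W-\alpha)Kz .$$
Subadditivity and Lemmas 2 and 3 give
$$\mathcal J(\Gamma)\le\omega(1-a)\sum_iw_i+\alpha K+(W-\alpha)K,$$
which is (9).

**Part III: Normalization.** A Gaussian change of measure gives
$$\mathbb Ee^{-\psi_i(\xi+\delta v_i)}=e^{\delta\kappa-\delta^2/2}p_i,\qquad \mathbb Ee^{-\psi_j(\xi+\delta_0v_j)}=e^{-\delta_0^2/2}p_0 .$$
Since $\psi_i\ge-\delta u$, (3) implies
$$(1-\varepsilon)\mathbb Ee^{-\psi_i(\xi+\delta v_i)}+\varepsilon\sup e^{-\psi_i}\le e^{-H}(p_i+a).$$

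Put $\tilde\psi_i=\psi_i+\log(p_i+a)$ and $\tilde\psi_j=\psi_j+\log p_0$. By (9) and $\log p\le p-1$, their $\beta$-weighted sum is nonpositive everywhere.

For each retained state $\theta=x_0+\lambda\delta_\ell v$, use its function $\tilde\psi$ to define
$$\chi(y-\theta)=\mathbb E\,\tilde\psi\Big(\frac{y-x_0}\lambda+\sqrt{1-\lambda^{-2}}\;\xi\Big).$$
Averaging preserves the nonpositive sum and the Lipschitz bound, so (4) holds. If $y\sim N(\theta,I_d)$, the argument of $\tilde\psi$ has law $N(\delta_\ell v,I_d)$. Jensen's inequality therefore shows that $\chi$ is valid.

For two states, the directions are opposite and all functions depend on one coordinate. Each $\psi_i$ is nondecreasing along $v_i$, because $Z$ is 1-Lipschitz. If the labels differ, $\psi_j$ is a negative multiple of $\psi_i$. If both labels are 0, then $Z=0$. This gives the stated monotonicity in every case. ∎

## Appendix C: The Proof of Lemma 3

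Let
$$N(z)=\mathbb E(A_z+\rho B_z)_+-\mathbb E(A_z)_+-\rho Kz_- .$$
We must show that $\int e^{\delta z}N(z)\,dz\le0$.

Jensen's inequality gives $\tau\ge\mathbb E\max(|t|,u)$. Bound the maximum below first by $|t|$, and then by $|t|1_{\{|t|>1/2\}}+u1_{\{|t|\le1/2\}}$. This gives
$$\tau\ge\sqrt{2/\pi},\qquad \tau\ge0.7+0.38u. \tag{10}$$

For $z<-2\kappa$, both $A_z$ and $B_z=-Kz$ are nonnegative, so $N(z)=0$.

**Part I: $z>0$.** Here $b=\tau+z$, $\sigma<1$, and $B_z\le(1-\sigma)(s-b)$. By (8), $A_z+\rho B_z$ is at most the larger of
$$(\omega-1)(t-b)+(1-\sigma)\big(t+\rho s-(1+\rho)b\big)$$
and
$$\sigma(-t-b)+\rho(1-\sigma)(s-b).$$
Also $\mathbb E(A_z)_+=\omega G(b)$, and $t+\rho s$ has variance $1-\rho^2$.

Add the expected positive parts of the four terms. For $\rho<1$, with $g=\sqrt{(1+\rho)/(1-\rho)}\ge1$, this gives
$$N(z)\le(1-\sigma)(1-\rho)\big[gG(gb)-G(b)\big]\le0,$$
by (1) and (10). For $\rho=1$, the same sum gives $N(z)\le0$ directly.

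**Part II: Bounds for $z=-\zeta$ with $0<\zeta<2\kappa$.** Since $\mathbb EB_z=K\zeta$,
$$N=\mathbb E(A_z+\rho B_z)_--\mathbb E(A_z)_- .$$
Considering the two signs of $B_z$ separately gives
$$N/\rho\le\mathbb E(B_z)_--\mathbb E\min\{(A_z)_-,(B_z)_+\}. \tag{11}$$
By (1) and $K\ge1/u$, the first term satisfies
$$\mathbb E(B_z)_-=(\sigma-1)\,G\Big(\frac{K\zeta}{\sigma-1}\Big)\le U(\zeta):=\frac{\gamma u^2(\tau-b)^3}{b^3\zeta^2}.$$

For $\zeta<\kappa$ we have $b=\tau-\zeta$ and $B_z=K\zeta(1-s/(Kb))$. Using (8) and $Kb\ge1$,
$$(A_z)_-\ge\frac\tau u\min(u,b-u)\Big(1-\frac{|t|}b\Big)_+,\qquad (B_z)_+\ge\frac\zeta u\min\{1,(1-s)_+\}.$$
Let $\bar\tau=\min(\tau,1)$, so that $\min(b,1)\ge\bar\tau b/\tau$. By (2), the second term in (11) is at least
$$V(\zeta):=\frac{c\,\bar\tau^2}{\tau u}\;b\,\min(u,\ b-u,\ \tau-b).$$
Set $V=0$ for $\zeta\ge\kappa$.

On $(0,\kappa)$, the ratio $U/\zeta$ increases and $V/\zeta$ decreases. Hence $U-V$ changes sign at most once on $(0,2\kappa)$, from negative to positive. The weight $e^{-\delta\zeta}$ is decreasing, so it suffices to prove
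$$\int_0^{2\kappa}U\le\int_0^\kappa V. \tag{12}$$

**Part III: Integration.** Put $q=\kappa/u$. On each of $(0,\kappa)$ and $(\kappa,2\kappa)$, substitute $\mu=u(\tau-b)/(\kappa b)$. This gives
$$\int_0^{2\kappa}U=\frac{\kappa^2}{2\tau}\,\gamma\,(1+T(q)),\qquad T(q)=\int_0^12\mu\Big(\frac{(1+q)\mu}{(1+q)\mu+2(1-\mu)}\Big)^2d\mu .$$
The function $T$ is increasing and at most 1, and $T(2)=216\log(3/2)-87<0.6$.

The minimum in $V$ is symmetric about $b=(u+\tau)/2$. Therefore
$$\int_0^\kappa V=\frac{\kappa^2}{2\tau}\,c\,\bar\tau^2(2+q)\times\begin{cases}1/4,&q\le2,\\ (q-1)/q^2,&q\ge2.\end{cases}$$

If $q\ge2$, then $(2+q)(q-1)\ge q^2$. By (10), $c\bar\tau^2\ge2c/\pi>0.173>2\gamma$, so (12) holds.

If $q\le2$, we use the inequality $\bar\tau^2(2+q)\ge2$. It is clear for $\tau\ge1$. For $\tau<1$, (10) gives
$$\tau^2(2+q)=\tau^2\Big(1+\frac\tau u\Big)\ge2+\frac{1.38\tau^3-0.7\tau^2-2\tau+1.4}{\tau-0.7}.$$
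The cubic is positive on $(0,\infty)$: its minimum there, at $\tau\approx0.884$, exceeds $0.03$. Now (12) follows from $c/2>0.136>1.6\gamma$. ∎

## Appendix D: The Proofs of Theorems 3 and 4

**Part I: Plausible states are within $4\delta$ of each other.** Suppose that $(\theta,\ell)$ and $(\theta',\ell')$ are plausible and $|\theta'-\theta|>4\delta$. Choose a net point $\nu$ within $h\le\delta/10$ of $3\delta(\theta'-\theta)/|\theta'-\theta|$. Then $|\nu|\ge2\delta$ and $\langle\theta'-\theta,\nu\rangle\ge|\nu|^2$.

Step 2 includes tests $\chi,\chi'$ for the pair $\{(0,\ell),(\nu,\ell')\}$. Monotonicity and (4) give
$$\beta\chi(y-\theta)+\beta'\chi'(y-\theta')\le\beta\chi(y-\theta)+\beta'\chi'(y-\theta-\nu)\le0 .$$
Averaging over the reports contradicts plausibility.

**Part II: Any $L$ plausible states have $\lambda<1+\eta/4$.** Translate one of them to the origin and round all of them to the net, which Part I permits. Rounding changes each test average by at most $2\delta h$, so the averages remain positive. By (4), the rounded set cannot have $\lambda\ge1$. Undoing the rounding adds at most $h/\delta_0=\eta/4$.

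**Part III: The output exists.** Take any finite set of plausible states, with value $\lambda>0$ and optimal center $x_0$. As in Appendix B, there is a distribution on the states attaining the maximum whose mean is $x_0$. Its total variance is $\lambda^2\,\mathbb E\delta_\ell^2$.

Draw $L$ independent states from this distribution. By Part II, their empirical variance is at most $(1+\eta/4)^2$ times their average $\delta_\ell^2$. Taking expectations gives
$$(1-1/L)\lambda^2\le(1+\eta/4)^2 .$$
Hence $\lambda\le\bar\lambda:=(1+\eta/4)(1+\eta/2)<1+\eta$.

By compactness, the closed balls of radius $\bar\lambda\delta_\ell$ about all plausible states have a common point. We output the common point of least norm, or $0$ if no state is plausible. Plausibility is an open condition, so rational states determine the intersection and this choice is measurable.

**Part IV: Error probabilities.** There are at most $(132K/\eta)^{dL}$ tests, and $L\le2/\eta$. Also $2\delta h\le\eta\delta^2/2$.

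Without an attack, an error at radius $(1+\eta)\delta_0$ means that $(x,0)$ is not plausible. By Markov's inequality, each test in $\mathcal G_0$ rejects it with probability at most $e^{2m\delta h-m\delta_0^2/2}$.

Under an attack, enlarge the compromised set to size $n$ and condition on it. For $\chi\in\mathcal G_1$, the weighted arithmetic–geometric mean inequality gives
$$\mathbb Ee^{-\sum_j\chi(y_j-x)}\le\big(\mathbb Ee^{-\chi(\xi)}\big)^{m-n}\big(\sup e^{-\chi}\big)^n\le e^{-m[H-D(n/m\|\varepsilon)]}.$$
Markov's inequality and a union bound, applied to the plausibility of $(x,1)$, complete the proof of Theorem 3.

In Huber's model, average the middle expression over the binomial number of compromised sensors. By Definition 1 the result is at most $e^{-mH}$, so the error probability is at most $e^{-mH+\Delta}$.

**Part V: Passage to the limit.** Take $\eta=\sqrt{d/m}\to0$. Run Algorithm 1 with
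$$\delta'=\frac\delta{1+\eta},\qquad u'=u(a,\delta'),\qquad \delta_0'=\min\Big\{\frac{\delta_0}{1+\eta},\ \delta'\min(1,u')\Big\}.$$
These parameters converge to $\delta$, $u(a,\delta)$ and $\delta_0$, and $\Delta=o(m)$. Theorems 1 and 3 now give Theorem 4. Determining $u'$ from $\varepsilon$ instead gives the achievability in Theorem 5. ∎
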